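\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{\Large Sensor Placement in Flow Networks Is NP-Complete on a Star}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only a few links of a network carry sensors, the flows on the other links can be estimated by penalizing violations of flow conservation. Burudgunte and Silva asked where the sensors should go, and their main theorem states that this problem is NP-complete. We give a simpler proof in which the network is a star and the single target edge has flow zero. One derivative shows that the target is predicted correctly exactly when the sensor readings add up to zero, which is a subset sum condition. The same instance works for every value of the regularization parameter. The proof also closes a gap in the original argument.
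\end{abstract}

\section{Introduction}

This paper concerns the complexity of choosing which edges of a flow network to measure. We may place sensors on $k$ candidate edges. A regularized least-squares model \cite{jia} then fills in the other flows, and we want its estimates on a set of target edges to be accurate. Burudgunte and Silva \cite{bs} formulated this problem and used its NP-completeness \cite[Theorem 3.1]{bs} to motivate a greedy heuristic.

Their reduction builds a triangle for each number in a subset sum instance, with all triangles sharing the target edge. The intention is that the model will route the sum of the readings across that edge. But the model shrinks its estimates and also sends flow around the unobserved triangles, so the prediction is in general not that sum (Section~\ref{sec:comparison}). Finding it requires solving a coupled system in several classes of edges.

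The question we consider is \emph{how little we need to know about the prediction in order to prove hardness}. It is enough to know when the prediction is zero. We move the required sum into the readings and give the target a flow of zero, a value that shrinkage cannot affect. We also discard the triangles, so that all unobserved edges satisfy one and the same equation.

Our contributions are the following:
\begin{itemize}
\item We prove NP-completeness with one derivative and no lemmas, using a star, integer flows, and an instance that does not depend on the regularization parameter (Theorem~\ref{thm:main}).
\item As a supplement, which the theorem does not need, we show that hardness persists when the true flow is exactly conserved (Proposition~\ref{prop:conserved}).
\end{itemize}

\section{Related Work}

\paragraph{Learning Edge Flows}
The prediction model is due to Jia, Schaub, Segarra, and Benson \cite{jia}. The closest work to ours is \cite{bs}, which contains the only earlier hardness argument for this problem that we know. We take three ideas from it: starting from subset sum, collecting the numbers at one vertex, and padding with zeros to fill the budget. Up to orientation, our star is a subgraph of their network. What differs is the assignment of flows, the removal of all cycles, and the analysis of the prediction.

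\paragraph{Hardness of Choosing Observations}
Chin, Chrobak, and Yan \cite{ccy} reduce clique to the problem of maximizing the number of edge flows determined by $k$ monitors. Mahalanabis and \v{S}tefankovi\v{c} \cite{ms} reduce independent set to the problem of minimizing expected prediction error in a Gaussian free field. Neither objective depends on the observed values. In our reduction, all of the difficulty lies in those values.

\paragraph{Subset Sum}
The shift $x\mapsto kx-t$, which turns $k$ numbers with sum $t$ into $k$ numbers with sum zero, is folklore in the study of $k$-SUM. Subset sum has also been used to prove hardness of other regularized least-squares problems \cite{aw,yl}.

\section{Problem Definition}

\subsection{Preliminaries}

We use the model of \cite{bs}. Let $G=(V,E)$ be a graph with oriented edges, and let $\mathbf f\in\mathbb R^E$ be its true flows. A negative value denotes flow against the orientation. The incidence matrix $\mathbf B$ has $B_{ve}=1$ if $e$ enters $v$, $B_{ve}=-1$ if $e$ leaves $v$, and $B_{ve}=0$ otherwise. For $S\subseteq E$, we write $\mathbf f_S$ and $\mathbf B_S$ for the entries and columns indexed by $S$. Norms are Euclidean.

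We rely on two classical facts. First, a nonsingular rational linear system can be solved exactly in polynomial time \cite{edmonds}. Second, the problem $\mathit{SUM}(X,t)$ is NP-complete \cite[Section 34.5.5]{clrs}: given a nonempty finite set $X$ of positive integers and a positive integer $t$, decide whether some subset of $X$ has sum $t$.

\subsection{General Sensor Placement Problem}

\subsubsection{Prediction}
For a sensor set $S$ and a regularization parameter $\lambda>0$, the prediction is
\begin{equation}\label{eq:predict}
\hat{\mathbf f}=\argmin_{\mathbf g\in\mathbb R^E:\ \mathbf g_S=\mathbf f_S}F(\mathbf g),
\qquad F(\mathbf g)=\|\mathbf B\mathbf g\|^2+\lambda^2\|\mathbf g\|^2 .
\end{equation}
The minimizer exists and is unique because $F$ is a positive definite quadratic form.

\subsubsection{Sensor Placement}
Sensors are drawn from a candidate set $C\subseteq E$ and are judged by the error $\|\hat{\mathbf f}_T-\mathbf f_T\|$ on a target set $T\subseteq E$. Numerical data are rationals written in binary, and $\lambda$ may be either fixed or part of the input.

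\subsection{Hardness}

\begin{definition}[The Sensor Placement Problem \cite{bs}]
An instance of $\mathit{SENSOR}$ consists of $G$, $\mathbf f$, $C$, $T$, a budget $k$, and a tolerance $\epsilon\ge0$. It asks whether some $S\subseteq C$ with $|S|=k$ achieves $\|\hat{\mathbf f}_T-\mathbf f_T\|\le\epsilon$.
\end{definition}

\begin{theorem}\label{thm:main}
$\mathit{SENSOR}$ is NP-complete. For every $\lambda>0$, it is NP-hard even on stars with integer flows, one target edge, and $\epsilon=0$.
\end{theorem}

\begin{proof}
To verify a set $S$ in polynomial time, put $U=E\setminus S$, solve the positive definite system $(\mathbf B_U^\top\mathbf B_U+\lambda^2\mathbf I)\hat{\mathbf f}_U=-\mathbf B_U^\top\mathbf B_S\mathbf f_S$, and compare the squared error with $\epsilon^2$. Thus the problem is in NP.

Given $\mathit{SUM}(X,t)$ with $X=\{x_1,\dots,x_k\}$, set $x_{k+1}=\dots=x_{2k}=0$. Take a star with edges $0,1,\dots,2k$, all pointing to the center (Figure~\ref{fig:star}). Edge $0$ is the target and has flow $0$. Every other edge $i$ is a candidate and has flow $f_i=kx_i-t$. The budget is $k$, and $\epsilon=0$. This instance is built in polynomial time.

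On the star, $F(\mathbf g)=(\sum_i g_i)^2+(1+\lambda^2)\sum_i g_i^2$. For any set $S$ of $k$ candidates, differentiating with respect to an unobserved $g_j$ gives
\[
\sum_{i=0}^{2k}\hat f_i+(1+\lambda^2)\hat f_j=0 .
\]
So all $k+1$ unobserved edges have the same prediction $\hat f_0$, and the equation becomes
\begin{equation}\label{eq:key}
-(k+2+\lambda^2)\,\hat f_0=\sum_{i\in S}f_i=k\Big(\sum_{i\in S}x_i-t\Big).
\end{equation}
The error $|\hat f_0|$ is therefore zero if and only if $\sum_{i\in S}x_i=t$. Since there are $k$ zeros to pad with, such an $S$ exists if and only if some subset of $X$ has sum $t$.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  vtx/.style={circle,draw,inner sep=2.2pt},
  lab/.style={midway,fill=white,inner sep=1.5pt,font=\small}]
\node[vtx] (c) at (0,0) {};
\foreach \i/\a in {0/0,1/51,2/103,3/154,4/206,5/257,6/309}
  {\node[vtx] (w\i) at (\a:2.2) {};}
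\draw[->,red,dashed,thick] (w0) -- node[lab]{$0$} (c);
\draw[->,blue] (w1) -- node[lab]{$-1$} (c);
\draw[->,blue,ultra thick] (w2) -- node[lab]{$2$} (c);
\draw[->,blue,ultra thick] (w3) -- node[lab]{$8$} (c);
\draw[->,blue,ultra thick] (w4) -- node[lab]{$-10$} (c);
\draw[->,blue] (w5) -- node[lab]{$-10$} (c);
\draw[->,blue] (w6) -- node[lab]{$-10$} (c);
\end{tikzpicture}
\caption{The star for the example $X=\{3,4,6\}$, $t=10$ of \cite{bs}. The thick edges represent $4$, $6$, and $0$. Their readings cancel, so the dashed target is predicted exactly for every $\lambda$.}
\label{fig:star}
\end{figure}

Negative flows can be avoided. Reversing an edge and negating its value changes neither $F$ nor the error, so we may reverse every edge with $f_i<0$. The reduction is also valid for $\lambda=0$, since $F$ remains positive definite on a star.

\subsection{Exactly Conserved Flows}

The definition does not require $\mathbf B\mathbf f=\mathbf 0$, and the instances of \cite{bs} satisfy this only when $t$ is the sum of all of $X$. Since conservation motivates the model, we show that imposing it does not make the problem easy.

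\begin{proposition}\label{prop:conserved}
For every $\lambda>0$, $\mathit{SENSOR}$ is NP-hard on simple graphs with integer flows satisfying $\mathbf B\mathbf f=\mathbf 0$, one target edge, and $\epsilon=0$.
\end{proposition}

\begin{proof}
In the star above, write edge $i$ as $(w_i,v)$. For each $i\ge1$, add a vertex $u_i$ and edges $(v,u_i)$ and $(u_i,w_i)$, both with flow $f_i$. The flow is now conserved at every vertex. Keep $C$, $T$, $k$, and $\epsilon$ unchanged. It suffices to show that $\hat f_0=0$ is still equivalent to $\sum_{i\in S}f_i=0$.

Let $d(\mathbf g)=(\mathbf B\mathbf g)_v$ and $R=F-d^2$, and let $\mathbf h$ minimize $R$ subject to $\mathbf h_S=\mathbf f_S$. Differentiating $F$ in $g_0$ gives $d(\hat{\mathbf f})+(1+\lambda^2)\hat f_0=0$. The forms $F$ and $R$ are positive definite and have the same gradient wherever $d=0$. So if $d$ vanishes at either of their minimizers, the two minimizers coincide. Hence $\hat f_0=0$ if and only if $d(\mathbf h)=0$.

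We can minimize $R$ separately on the target edge and on each triangle. The minimizer is zero on the target and on triangles without a sensor. For $i\in S$, its values $p,q$ on $(v,u_i),(u_i,w_i)$ minimize
\[
(p-q)^2+(q-f_i)^2+\lambda^2(p^2+q^2).
\]
Thus $q=(1+\lambda^2)p$ and $(2+\lambda^2)q=p+f_i$, which give $p=f_i/(1+3\lambda^2+\lambda^4)$. This triangle contributes $f_i-p$ to $d(\mathbf h)$, so
\[
d(\mathbf h)=\Big(1-\frac1{1+3\lambda^2+\lambda^4}\Big)\sum_{i\in S}f_i .
\]
The coefficient is nonzero because $\lambda>0$.
\end{proof}

\section{Comparison with the Original Reduction}\label{sec:comparison}

The network in \cite{bs} has four classes of edges: a target $(t_1,t_2)$ with flow $t$; edges $(x,t_1)$ with flow $x$, one for each $x\in X$; return edges $(t_2,x)$ with flow $x$; and $|X|$ pendant edges into $t_1$ with flow $0$. (The flow on $(x,t_1)$ is printed there as $s$, which we read as $x$.) Sensors go on edges entering $t_1$. The argument asserts that the prediction on the target equals the sum of the readings. Under \eqref{eq:predict}, this fails for two separate reasons, and each of our two simplifications removes one of them.

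\paragraph{Shrinkage}
Take the yes-instance $X=\{1\}$, $t=1$. If $(x,t_1)$ has no sensor, the prediction is zero. Otherwise, let $a,b,c$ be the predictions on the target, return, and pendant edges. They minimize
\[
(1+c-a)^2+(a-b)^2+(b-1)^2+c^2+\lambda^2(a^2+b^2+c^2).
\]
Suppose $a=1$. Then $c=0$, whether or not the pendant edge is observed, and $b=2/(2+\lambda^2)<1$. The derivative in $a$ is then $2(1-b+\lambda^2)>0$, a contradiction. So this instance has no placement with zero error for any $\lambda>0$. In our proof the target flow is zero, and the factor $k+2+\lambda^2$ in \eqref{eq:key} matters only in being nonzero.

\paragraph{Unobserved Cycles}
Letting $\lambda\to0$ does not restore the assertion. Take $X=\{3,4,6\}$ and $t=10$, with sensors reading $4$ and $6$. The prediction tends to the conserved flow of least norm that agrees with the readings. If the unobserved triangle carries $y$, this flow minimizes $(10+y)^2+2y^2$. Thus $y=-10/3$, and the target receives $20/3$ rather than $10$. The star has no cycles and its edges are interchangeable, which is why a single equation describes every placement.

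\section{Conclusion and Open Questions}

On a star, predicting a zero flow correctly means choosing $k$ readings that add up to zero. This proves the NP-completeness theorem of \cite{bs} for every regularization parameter. Like the original reduction, ours uses large integers and a single target. It leaves open the complexity of the problem with small flows, and of the case in which every edge is both a candidate and a target.

\begin{thebibliography}{9}

\bibitem{aw} B.~Alexeev and R.~Ward. On the complexity of Mumford--Shah type regularization, viewed as a relaxed sparsity constraint. arXiv:1001.2952, 2010.

\bibitem{bs} A.~Burudgunte and A.~Silva. Sensor placement for learning in flow networks. arXiv:2401.02438, 2024.

\bibitem{ccy} F.~Chin, M.~Chrobak, and L.~Yan. Algorithms for placing monitors in a flow network. arXiv:0908.4309, 2009.

\bibitem{clrs} T.~H. Cormen, C.~E. Leiserson, R.~L. Rivest, and C.~Stein. \emph{Introduction to Algorithms}, third edition. MIT Press, 2009.

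\bibitem{edmonds} J.~Edmonds. Systems of distinct representatives and linear algebra. \emph{Journal of Research of the National Bureau of Standards}, 71B:241--245, 1967.

\bibitem{jia} J.~Jia, M.~T. Schaub, S.~Segarra, and A.~R. Benson. Graph-based semi-supervised \& active learning for edge flows. In \emph{SIGKDD}, 2019. arXiv:1905.07451.

\bibitem{ms} S.~Mahalanabis and D.~\v{S}tefankovi\v{c}. Subset selection for Gaussian Markov random fields. arXiv:1209.5991, 2012.

\bibitem{yl} S.~Yi and Y.~Li. Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738, 2026.

\end{thebibliography}

\end{document}
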